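# Planning in entropy-regularized general-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of Nash equilibria from a simulator in entropy-regularized, turn-based stochastic games with general-sum rewards. For any fixed temperature and number of players, we compute an $\varepsilon$-Nash equilibrium with $(H\log|S|/\varepsilon)^{O(\log(1/\varepsilon))}$ simulator calls per move, where $H$ is the horizon and $S$ is the state space. At low temperature, we show that this exponent is of the right order, and that approximate subgame perfection requires $2^{\Omega(H)}$ calls.

## 1. Introduction

Planning with a simulator is a basic operation in reinforcement learning. It is often combined with a Kullback–Leibler (KL) penalty toward a reference policy. Such penalties are used to make search in games resemble human play [12], and a bounded terminal reward with a per-step KL penalty is the usual objective for fine-tuning language models [19]. In these applications the horizon is long and the states cannot be enumerated.

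Kearns, Mansour and Ng [14] introduced sparse sampling for Markov decision processes (MDPs). Its cost is independent of the number of states and exponential in the horizon, and they showed that this is unavoidable without regularization. Kearns, Mansour and Singh [15] extended the method to Nash equilibria of general-sum games, again at exponential cost. Grill et al. [11] showed that entropy regularization gives a cost polynomial in the inverse accuracy for MDPs and zero-sum games, at a fixed discount factor; see also [2]. For optimal stopping, Goldberg and Chen [10] obtained a cost polynomial in the horizon at fixed accuracy. To our knowledge, no bound subexponential in the horizon was known for Nash equilibria of general-sum games on large unstructured state spaces, with or without regularization.

We ask whether regularization removes the exponential dependence on the horizon in general-sum games. The difficulty is that these games have no policy improvement property and no comparison principle. A small change in one player's values changes that player's moves, which can change another player's values by much more.

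Our starting point is the analysis of exploratory policy improvement by Tang and Zhou [20], which builds on [16]. They write the Gibbs update as a backward stochastic differential equation (BSDE) under a single reference measure. They then prove contraction in an exponentially weighted norm, allowing for errors in the $q$-function. This argument does not use monotonicity of the iterates, so it is a candidate for games. It does need a clock along which the generator is Lipschitz, and a general game has none. We construct one, so that the planner has two parts:

$$\text{Cutting the play into a few segments}\;+\;\text{Gibbs iteration in a norm weighted by segments}.$$

For turn-based games, we prove:

- an $\varepsilon$-Nash equilibrium can be computed with $(H\log|S|/\varepsilon)^{O(\log(1/\varepsilon))}$ calls per move, at every fixed temperature and without a correlation device (Theorem 4.1);
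- at low temperature and for $H\ge1/\varepsilon$, this task requires $H^{\Omega(\log(1/\varepsilon))}$ calls, while approximate subgame perfection requires $2^{\Omega(H)}$ calls even at constant accuracy (Theorem 4.2).

Several ingredients come from earlier work. Our backward equation is a quadratic system. Tevzadze [21] solved such systems for small data by Picard iteration, and they can be ill-posed for large data [9]. Frei [8] split them in time to obtain local equilibria. Monte Carlo Picard iteration appears in [3]. Using the players' own moves as a coin is in the spirit of jointly controlled lotteries [1]. The amplifying step in our lower bound resembles the gadgets of [4, 13]. The main new ingredient is a stopping rule that makes every segment stable and also forces it to use up a fixed amount of variance.

Section 2 gives the model. Section 3 constructs the segments and proves convergence. Section 4 contains the complexity bounds, and Section 5 lists open questions.

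## 2. Background

We use the following notation.

- For $v\in\mathbb R^n$, $|v|$ is the maximum norm and $\|v\|$ is the Euclidean norm.
- For a distribution $\pi$ and a function $Q$ on a finite set, $\pi\cdot Q:=\sum_a\pi(a)Q(a)$ and $\operatorname{osc}Q:=\max_{a,a'}|Q(a)-Q(a')|$.
- $C$, and the constants in $O(\cdot)$, depend only on the parameters $n,A,\gamma,\rho$ introduced below.

We use the chain rule for KL, Pinsker's inequality, and the Donsker–Varadhan inequality [5], $\mathbb E_PX\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^X$. The last one implies

$$P(E)\le\frac{1+\mathrm{KL}(P\|P')}{\log(1/P'(E))}.\tag{2.1}$$

### 2.1. Regularized games

There are $n$ players and a finite state space $S=S_0\sqcup\dots\sqcup S_H$, with $S_0=\{s_0\}$. At $s\in S_t$ with $t<H$, player $\iota(s)$ chooses an action $a$ from a set $\mathcal A$ of size $A\ge2$. The next state is drawn from a distribution $P(\cdot|s,a)$ on $S_{t+1}$. The reward is $R:S_H\to[0,1]^n$. A reference policy $\mu$ satisfies $\mu(a|s)\ge\rho>0$, and the temperature is $\gamma\in(0,1]$.

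A profile $\sigma$ maps each history $h_t$ to a distribution on $\mathcal A$. The payoff of player $i$ is

$$J_i(\sigma):=\mathbb E_\sigma\Big[R_i(s_H)-\gamma\sum_{t:\,\iota(s_t)=i}\mathrm{KL}\big(\sigma(\cdot|h_t)\,\|\,\mu(\cdot|s_t)\big)\Big].$$

Note that it is the total reward that is normalized. A profile is *$\varepsilon$-Nash* if no player gains more than $\varepsilon$ by any history-dependent deviation. It is *$\varepsilon$-subgame perfect* if the same holds for the continuation payoffs after every history.

A *simulator call* returns a sample from $P(\cdot|s,a)$, or the data $\iota(s)$, $\mu(\cdot|s)$ or $R(s)$ of a state. A *planner* receives histories $h$ and returns distributions $\hat\sigma(\cdot|h)$. Its answers must come from one random profile $\hat\sigma$, whose law does not depend on the questions asked. The equilibrium property is required of the realized profile, so a deviating player may know all of $\hat\sigma$.

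### 2.2. Gibbs policies and the backward equation

Fix a state with mover $\iota$. For $Q:\mathcal A\to\mathbb R^n$, define

$$\pi_Q\propto\mu\, e^{Q_\iota/\gamma},\qquad \Phi_i(Q):=\pi_Q\cdot Q_i-\gamma\,1_{\{i=\iota\}}\mathrm{KL}(\pi_Q\|\mu),\qquad G(Q):=\Phi(Q)-\mu\cdot Q.$$

Backward induction sets $V=R$ on $S_H$, $Q(s,a)=\mathbb E[V(s')|s,a]$ and $V(s)=\Phi(Q(s,\cdot))$. The resulting profile is the *logit equilibrium* [18]. Equivalently,

$$V(s)=\mathbb E^s_\mu\Big[R(s_H)+\sum_tG(Q(s_t,\cdot))\Big].\tag{2.2}$$

This is a discrete BSDE under the reference measure, with generator $G$.

## 3. Convergence on a segmented game

In this section, we suppose that certain expectations are available up to a small error. Sampling is treated in Section 4.

**Segments.** We cut each play into at most $L$ segments. A *node* $x=(\ell;s_{t_0},a_{t_0},\dots,s_t)$ records a *level* $\ell\le L$ and the path since the current segment began. Play starts at $x_0=(L;s_0)$. A segment begun at a *fresh* node $(\ell;s)$, with $\ell\ge1$, ends at a stopping time $\tau\in(t_0,H]$. The node then becomes $(\ell-1;s_\tau)$. At level $0$, the node is just $(0;s_t)$. Let $\mathrm{Ex}$ be the event that level $0$ is reached before time $H$.

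At level $0$ and at terminal nodes, set $\sigma:=\mu$, $V:=\mathbb E_\mu[R(s_H)|s]$ and $g^*:=0$. At all other nodes, define by backward induction

$$Q(x,a):=\mathbb E[V(x')|x,a],\quad \sigma(\cdot|x):=\pi_{Q(x,\cdot)},\quad V(x):=\Phi(Q(x,\cdot)),\quad g^*(x):=G(Q(x,\cdot)).$$

For a function $g$ on nodes, write

$$V[g](x):=\mathbb E_\mu^x\Big[R(s_H)+\sum_tg(x_t)\Big],\qquad Q[g](x,a):=\mathbb E[V[g](x')|x,a].$$

Such sums include the starting node. As in (2.2), $V=V[g^*]$.

**The stopping rule.** Fix $a^\circ\in\mathcal A$ and an integer $D\ge2$, to be chosen in Lemma 3.5. Put

$$\delta:=\frac{\gamma\rho}{32n},\qquad r:=\delta^2,\qquad\lambda:=\rho e^{-1/\gamma},\qquad\theta:=\frac r{3A^D}.$$

The rule at level $\ell$ uses an approximation $\hat Y:S\to[0,1]^n$ of $Y:=V(\ell-1;\cdot)$, specified below. Consider a segment begun at $(\ell;s)$ at time $t_0$, and let $t_1:=t_0+D$.

**(R0)** If $t_1\ge H$, then $\tau:=H$.

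Otherwise, let $y\in[0,1]^n$ be an estimate of $\mathbb E_\mu[\hat Y(s_{t_1})\,|\,s_{t_0}=s,\,a_{t_0}=a^\circ]$. Define

$$B:=S_H\cup\{s'\in S_t:\ t\ge t_1,\ |\hat Y(s')-y|>r\},$$

and let $T$ be the hitting time of $B$. For a word $w\in\mathcal A^D$, let $\psi_w(s')$ be the probability that playing $w$ from $s'$ visits $B$ in one of the next $D$ steps. Let $\hat\psi_w$ be an estimate of $\psi_w$, and set $\psi:=\max_w\psi_w$ and $\hat\psi:=\max_w\hat\psi_w$.

**(R1)** If $\hat\psi(s)>\theta$, or if $a_{t_0}=a^\circ$, then $\tau:=t_1$.

**(R2)** Otherwise, let $\alpha\le\infty$ be the first time $t$ at which $\sum_{u=t_0}^t\hat\psi(s_u)>2\theta$. If $T\le\alpha$, then $\tau:=T$. If $\alpha<T$, let $\hat w$ maximize $\hat\psi_w(s_\alpha)$. Set $\tau:=T\wedge(\alpha+D)$ if the $D-1$ actions from time $\alpha$ on are the first $D-1$ letters of $\hat w$, and $\tau:=T\wedge(\alpha+D-1)$ if not.

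In (R2) we have $\alpha>t_0$, and hence $\tau\ge t_1$.

**Ranks.** The fresh node is *quiet* if $t_1<H$ and $\hat\psi(s)\le\theta$. The nodes of (R2) before time $\alpha\wedge T$ are also quiet. Every other node of the segment is *closing*. A closing node lies $j\in\{1,\dots,D\}$ steps before its deadline, which is $H$, $t_1$ or $\alpha+D$ in the three cases. Define

$$\operatorname{rk}(x):=\begin{cases}\ell(D+1)&\text{if $x$ is quiet},\\(\ell-1)(D+1)+j&\text{if $x$ is closing},\\0&\text{if $x$ is terminal or has level }0.\end{cases}$$

The rank is at most $M:=L(D+1)$. It strictly decreases at every step from a node of positive rank, except between quiet nodes of the same segment.

**The iteration.** Fix integers $K\ge1$ and $k_*\ge KM$. Let $g^0:=0$, and

$$g^{k+1}(x):=\begin{cases}G(\hat Q^k(x,\cdot))&\text{if }1\le\operatorname{rk}(x)\le(k+1)/K,\\0&\text{otherwise},\end{cases}\tag{3.1}$$

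where $\hat Q^k$ is an estimate of $Q[g^k]$, clipped to $[-1,2]^n$. The function $\hat Y$ used at level $\ell$ is an estimate of $V[g^{k_\ell}](\ell-1;\cdot)$, clipped to $[0,1]^n$, where

$$k_\ell:=K(\ell-1)(D+1)+K-1.$$

The construction is not circular, because $g^k$ vanishes on levels $\ge\ell$ for $k\le k_\ell$.

**Assumption 3.1.** Before clipping, each of the estimates $\hat Q^k$ ($k\le k_*$), $\hat Y$, $y$ and $\hat\psi_w$ is within $\zeta:=c_*2^{-k_*}/H$ of the quantity it estimates.

For a policy $\nu$ on nodes and a function $f\ge0$, let $[f]_\nu:=\max_x\mathbb E_\nu^x\sum_tf(x_t)$. We measure the error by

$$e_{k,m}:=\big[\,|g^k-g^*|\,1_{\{\operatorname{rk}\le m\}}\big]_\mu .$$

**Theorem 3.2.** There are constants $D,K,\ell_0$ and $c_*>0$, depending only on $n,A,\gamma,\rho$, such that under Assumption 3.1:

(i) $e_{k,m}\le\delta\,2^{Km-k}$ whenever $m\le M$ and $Km\le k\le k_*$;

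(ii) $\mathbb P_\sigma(\mathrm{Ex})\le2^{-\lfloor L/\ell_0\rfloor}$.

We comment on the two parts before proving them. Part (i) is geometric convergence in a norm with weights $2^{-Km}$. It is the counterpart of the weighted estimate in [20], with the rank in place of the remaining time. The horizon enters only through the accuracy $\zeta$.

Part (ii) says that few segments are needed, however long the game is. The two parts place opposite demands on the stopping rule. Convergence needs the value to stay near $y$ throughout the quiet phase, so ending in $B$ must be unlikely. Progress needs variance, so ending in $B$ must not be too unlikely. The word $\hat w$ meets both demands, because the KL penalty prevents the players from making a long word either likely or impossible.

### 3.1. Auxiliary results

**Lemma 3.3.** Let $Q,Q':\mathcal A\to\mathbb R^n$, $f:\mathcal A\to\mathbb R$ and $d:=\operatorname{osc}(Q-Q')$.

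(i) For every distribution $\pi$, we have $\pi\cdot Q_\iota-\gamma\mathrm{KL}(\pi\|\mu)=\Phi_\iota(Q)-\gamma\mathrm{KL}(\pi\|\pi_Q)$. Moreover, $\Phi_\iota(Q)=\gamma\log(\mu\cdot e^{Q_\iota/\gamma})$, and $\min Q_i\le\Phi_i(Q)\le\max Q_i$ for all $i$.

(ii) $|(\pi_Q-\pi_{Q'})\cdot f|\le d\operatorname{osc}f/(4\gamma)$, and $\mathrm{KL}(\pi_Q\|\pi_{Q'})\le d^2/(8\gamma^2)$.

(iii) $|G(Q)-G(Q')|\le d\max(\operatorname{osc}Q,\operatorname{osc}Q')/(2\gamma)$, and $G(0)=0$.

(iv) $(\operatorname{osc}Q)^2\le(2/\rho)\sum_i\operatorname{Var}_\mu Q_i$.

*Proof.* Part (i) is the Gibbs variational identity. Let $\Delta:=Q-Q'$, $Q^u:=Q'+u\Delta$ and $\pi_u:=\pi_{Q^u}$. Then

$$\frac{d}{du}\pi_u\cdot f=\frac{\operatorname{Cov}_{\pi_u}(f,\Delta_\iota)}\gamma,\qquad \mathrm{KL}(\pi_1\|\pi_0)=\int_0^1\frac{u\operatorname{Var}_{\pi_u}\Delta_\iota}{\gamma^2}\,du.$$

A covariance is at most a quarter of the product of the oscillations, which gives (ii). Next,

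$$\frac d{du}G_i(Q^u)=(\pi_u-\mu)\cdot\Delta_i+1_{\{i\ne\iota\}}\gamma^{-1}\operatorname{Cov}_{\pi_u}(Q_i^u,\Delta_\iota).$$

Each term is at most $d\operatorname{osc}(Q^u)/(4\gamma)$ in absolute value, which gives (iii). For (iv), keep only the two extreme actions in the variance. ∎

The next lemma is Khas'minskii's bound [17], followed by a change of measure.

**Lemma 3.4.** Let $f\ge0$ and $F:=\sum_tf(x_t)$. For all nodes $x$, policies $\nu,\nu'$ and $b>[f]_\nu$,

$$\mathbb E_\nu^xF^2\le2[f]_\nu^2,\qquad \mathbb E^x_\nu e^{F/b}\le\frac1{1-[f]_\nu/b},\qquad\mathbb E^x_{\nu'}F\le2[f]_\nu\big(1+\mathrm{KL}(\mathbb P^x_{\nu'}\|\mathbb P^x_\nu)\big).$$

*Proof.* We have $F^j\le j!\sum_{t_1\le\dots\le t_j}f(x_{t_1})\cdots f(x_{t_j})$. The Markov property gives $\mathbb E_\nu^xF^j\le j![f]_\nu^j$, and the first two bounds follow. The third is the Donsker–Varadhan inequality applied to $F/(2[f]_\nu)$. ∎

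Let $\sigma^{(i)}$ be $\sigma$ with the moves of player $i$ replaced by $\mu$. Whatever the stopping rules are, Lemma 3.3(i) gives $V\in[0,1]^n$, and hence $\sigma\ge e^{-1/\gamma}\mu\ge\lambda$. It also gives, for every stopping time $\tau$,

$$\mathbb E^x_{\sigma^{(i)}}V_i(x_\tau)\le V_i(x)\le\mathbb E_\sigma^xV_i(x_\tau).\tag{3.2}$$

Since $V_i\ge0$ and $R_i\le1$, each player's expected penalty under $\sigma$ is at most $1$. Therefore

$$\mathrm{KL}(\mathbb P_\sigma^x\|\mathbb P_\mu^x)\le n/\gamma.\tag{3.3}$$

**Lemma 3.5.** There is $D=D(n,\gamma,\rho)\ge2$ with the following property. For any stopping rules, any node and any word of length $D-1$, the next $D-1$ actions spell that word with probability at most $r$, under $\sigma$ and under each $\sigma^{(i)}$.

*Proof.* A word of length $D_0$ has $\mu$-probability at most $(1-\rho)^{D_0}$. By (2.1) and (3.3), its $\sigma$-probability is at most $1/2$ when $D_0=\lceil2(1+n/\gamma)/\rho\rceil$. By the Markov property, a word of length $jD_0$ has $\sigma$-probability at most $2^{-j}$.

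Under $\sigma^{(i)}$, the paths that spell the word and contain at least $D_1$ moves of player $i$ have probability at most $(1-\rho)^{D_1}$. On the other paths, the likelihood ratio of $\sigma^{(i)}$ to $\sigma$ is at most $e^{D_1/\gamma}$. Choose $D_1$ and then $j$ so that $(1-\rho)^{D_1}+e^{D_1/\gamma}2^{-j}\le r$, and take $D=jD_0+1$. ∎

### 3.2. Proof of Theorem 3.2

Fix $D$ as in Lemma 3.5, and set

$$\beta:=\frac{\lambda^{2D+1}\theta}{8DA^D},\qquad\xi:=\frac{r\sqrt\beta}{10},\qquad\eta:=\frac{\lambda^Dr^2\beta}{25},\qquad c_*:=\min\Big(\beta,\frac\xi2,\frac{\gamma\delta}8\Big).$$

In particular, $H\zeta\le\theta/2$. Write $q(x):=\operatorname{osc}Q(x,\cdot)$ at nodes of positive rank, and $q:=0$ elsewhere.

We will use two elementary bounds. Splitting according to the action sequence shows that, under any policy,

$$\mathbb P(B\text{ is visited in the $D$ steps after }s')\le A^D\psi(s').\tag{3.4}$$

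If the policy gives every action probability at least $\lambda$, the same probability is at least $\lambda^D\psi(s')$.

The first lemma shows that the quiet phase has little energy.

**Lemma 3.6.** Suppose that $|\hat Y-Y|\le\xi$ at level $\ell$, and let $m=\ell(D+1)$. Then $[q^21_{\{\operatorname{rk}=m\}}]_\mu\le\gamma\delta/2$.

*Proof.* Fix a segment of level $\ell$. For $s'\in S_t$, let $\varphi(s')$ be the largest probability, over all policies, that $B$ is visited at one of the times $t,\dots,t+D-1$. Let $x'$ be a child of a quiet node, with $\operatorname{rk}(x')<m$ and with state $s'$. We claim that

$$|V(x')-y|\le3r+\varphi(s').\tag{3.5}$$

If $s'\in B$, then $\varphi(s')=1$ and there is nothing to prove. Otherwise, $x'$ is the first closing node in (R1) or (R2). Since $\tau\ge t_1$, we have $|Y(s_\tau)-y|\le r+\xi\le2r$ unless $s_\tau\in B$. The event $s_\tau\in B$ requires either a visit to $B$ within $D-1$ steps or, in (R2), that $D-1$ letters of $\hat w$ are played. By Lemma 3.5, it has probability at most $\varphi(s')+r$ under $\sigma$ and under each $\sigma^{(i)}$. Now (3.2) gives (3.5).

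Start from a quiet node $x$, and let $x_{\rm out}$ be the first node of rank less than $m$. Along any path, the values of $\psi$ at the quiet nodes sum to at most $2\theta+H\zeta\le3\theta$. By (3.4), $\mathbb E[\varphi(s_{t+1})|s_t,a_t]\le A^D\psi(s_t)$. Hence, under every policy,

$$\mathbb E^x|V(x_{\rm out})-y|\le3r+3\theta A^D=4r.\tag{3.6}$$

Lemma 3.3(i) gives $|V(x)-y|\le\max_a\mathbb E[\,|V(x')-y|\mid x,a]$. Iterating this inequality and using (3.6), we get $|V(x)-y|\le4r$ at every quiet node.

At such a node, $\mu\cdot Q=V-g^*$ and $|g^*|\le q^2/(2\gamma)$. Jensen's inequality and Lemma 3.3(iv) yield

$$\mathbb E_\mu^x\|V(x')-y\|^2\ge\|V(x)-y\|^2-\frac{4nr}\gamma q^2+\frac\rho2q^2\ge\|V(x)-y\|^2+\frac\rho4q^2.$$

Sum this until $x_{\rm out}$. Since $\mathbb E\|V(x_{\rm out})-y\|^2\le4nr$ by (3.6), the expected sum of $q^2$ is at most $16nr/\rho=\gamma\delta/2$. ∎

The second lemma shows that every segment makes progress.

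**Lemma 3.7.** Suppose that $|\hat Y-Y|\le\xi$ at level $\ell$. For a segment of that level, let $\bar Y:=\mathbb E_\sigma Y(s_\tau)$ and $v:=\mathbb E_\sigma\|Y(s_\tau)-\bar Y\|^2$. Then $v+\mathbb P_\sigma(\tau=H)\ge\eta$.

*Proof.* Case (R0) is trivial. In the other cases, we first show that

$$\mathbb P_\sigma(s_\tau\in B)\ge\beta.\tag{3.7}$$

Suppose that $\hat\psi(s)>\theta$. Within $D$ steps, $B$ can be visited only at time $t_1=\tau$. So the probability is at least $\lambda^D\theta/2\ge\beta$.

Suppose that $\hat\psi(s)\le\theta$. Condition on a first action $a\neq a^\circ$, which has probability at least $\lambda$. Let $\mathbb Q$ be the law that then follows $\sigma$ until time $\alpha\wedge T$, and $\mu$ afterwards. Let $E:=\{T\le\alpha+D\}$.

Consider the times $t$ with $t_0<t\le\alpha$ and $t<T$. At each of them, the conditional probability of $T\le t+D$ is at least $\lambda^D\psi(s_t)$. This event occurs for at most $D$ of these times, and only on $E$. On $\{\alpha<T\}$, which contains $E^c$, the values $\psi(s_t)$ sum to at least $2\theta-\theta-H\zeta\ge\theta/2$. Therefore

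$$D\,\mathbb Q(E)\ge\frac{\lambda^D\theta}2(1-\mathbb Q(E)),\qquad\text{so}\qquad\mathbb Q(E)\ge\frac{\lambda^D\theta}{4D}.$$

By (3.4), $\mathbb Q(E)\le\mathbb Q(T\le\alpha)+A^D\mathbb E_{\mathbb Q}[\psi(s_\alpha);\alpha<T]$. Also, $\psi_{\hat w}(s_\alpha)\ge\psi(s_\alpha)-2\zeta$. Hence

$$\mathbb P_\sigma(s_\tau\in B\,|\,a)\ge\mathbb Q(T\le\alpha)+\lambda^D\mathbb E_{\mathbb Q}[\psi_{\hat w}(s_\alpha);\alpha<T]\ge\lambda^D\big(A^{-D}\mathbb Q(E)-2\zeta\big)\ge\frac\beta\lambda.$$

This proves (3.7).

If $\mathbb P_\sigma(\tau=H)\ge\beta/2$, we are done. Otherwise, $|\hat Y(s_\tau)-y|>r$ with probability at least $\beta/2$. Let $\bar y:=\mathbb E_\mu[Y(s_{t_1})|s,a^\circ]$, so that $|y-\bar y|\le2\xi$. Since $\tau=t_1$ whenever the first action is $a^\circ$, Jensen's inequality gives $v\ge\lambda^D\|\bar y-\bar Y\|^2$. By the triangle inequality in $L^2$,

$$r\sqrt{\beta/2}\le\big(\mathbb E_\sigma|\hat Y(s_\tau)-y|^2\big)^{1/2}\le3\xi+2\lambda^{-D/2}\sqrt v.$$

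Thus $v\ge\eta$. ∎

*Proof of Theorem 3.2.* Choose $K$ such that $2^{-K}(1+4/\gamma)\le1/4$ and $\delta2^{1-K}\le\xi/2$.

(i) Let $d_k:=\operatorname{osc}(Q[g^k]-Q)$ at nodes of positive rank, and $d_k:=0$ elsewhere. On ranks at most $m$, we have $|V[g^k]-V|\le e_{k,m}$. Under $\mu$, the process

$$\sum_{u<t}(g^k_i-g^*_i)(x_u)+(V_i[g^k]-V_i)(x_t)$$

is a martingale. Its increments have conditional variance at least $\operatorname{Var}_\mu(Q_i[g^k]-Q_i)$. If it starts at rank at most $m$, its terminal value has second moment at most $2e_{k,m}^2$, by Lemma 3.4. Lemma 3.3(iv) then gives the energy estimate

$$[d_k^21_{\{\operatorname{rk}\le m\}}]_\mu\le\frac{4n}\rho e_{k,m}^2=\frac\gamma{8\delta}e_{k,m}^2.\tag{3.8}$$

We argue by induction on $m$, and then on $k$. Clearly $e_{k,0}=0$. Let $m\ge1$ be a rank of level $\ell$. Fresh nodes of level $\ell-1$ have rank at most $(\ell-1)(D+1)<m$. The induction hypothesis at $k=k_\ell$ gives $|\hat Y-Y|\le\delta2^{1-K}+\zeta\le\xi$. So Lemmas 3.6 and 3.7 apply at level $\ell$.

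Let $Km-1\le k<k_*$ and $b:=\delta2^{Km-k-1}\le\delta$. We must show that $e_{k+1,m}\le b$, knowing that

$$e_{k+1,m-1}\le2^{-K}b\qquad\text{and}\qquad e_{k,m-1}\le2^{1-K}b.$$

We first bound $I:=[\,|G(Q[g^k])-g^*|1_{\{\operatorname{rk}=m\}}]_\mu$.

If $m$ is a closing rank, it is visited at most once, and $d_k\le2e_{k,m-1}\le1$ there. Lemma 3.3(iii) gives $I\le2e_{k,m-1}/\gamma$.

If $m$ is a quiet rank, then $e_{k,m}\le2b$. For $k\ge Km$, this is the induction hypothesis. For $k=Km-1$, we have $b=\delta$ and $g^k=0$ on rank $m$, so Lemma 3.6 gives $e_{k,m}\le e_{k,m-1}+\delta/4\le2b$. Now Lemma 3.3(iii), the Cauchy–Schwarz inequality, Lemma 3.6 and (3.8) yield

$$I\le\frac{[(q+d_k)d_k1_{\{\operatorname{rk}=m\}}]_\mu}{2\gamma}\le\frac1{2\gamma}\Big(\frac\gamma4e_{k,m}+\frac\gamma{8\delta}e_{k,m}^2\Big)\le\frac{e_{k,m}}4\le\frac b2.$$

In both cases, $Q[g^k]$ is within $2\delta$ of $[0,1]^n$ on rank $m$, so clipping does not increase the error of $\hat Q^k$. Replacing $Q[g^k]$ by $\hat Q^k$ changes $G$ by at most $2\zeta/\gamma$ per step, and by at most $2H\zeta/\gamma\le b/4$ along a path. Altogether,

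$$e_{k+1,m}\le e_{k+1,m-1}+I+\frac b4\le2^{-K}\Big(1+\frac4\gamma\Big)b+\frac b2+\frac b4\le b.$$

(ii) By (3.2), the value at the start of a segment lies coordinatewise between $0$ and $\bar Y$. By Lemma 3.7, each segment therefore increases the expectation of $\|V(x)\|^2+1_{\{x\text{ terminal}\}}$ by at least $\eta$. This quantity lies in $[0,n+1]$. From any fresh node, the expected number of segments played is thus at most $(n+1)/\eta$.

Let $\ell_0:=\lceil2(n+1)/\eta\rceil$. The probability of playing $\ell_0$ further segments is at most $1/2$, and the Markov property gives (ii). ∎

## 4. Planning and its complexity

### 4.1. Upper bound

The planner implements Section 3 by nested simulation. Given a history, it finds the corresponding node $x$. It returns $\hat\sigma(\cdot|x):=\pi_{\hat Q^{k_*}(x,\cdot)}$ if the level is positive, and $\mu$ otherwise.

**Theorem 4.1.** There is $C=C(n,A,\gamma,\rho)$ such that, for every $\varepsilon\in(0,1/3]$, the parameters of the planner can be chosen so that:

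(i) $\hat\sigma$ is an $\varepsilon$-Nash equilibrium with probability at least $1-\varepsilon$;

(ii) each answer uses at most $(H\log|S|/\varepsilon)^{C\log(1/\varepsilon)}$ simulator calls.

At fixed accuracy, the cost is polynomial in the horizon and in the number of bits of a state. No structure is assumed on the transitions or the rewards. The constant $C$ is large: it involves $1/\eta$, which is exponential in a polynomial of $n/(\gamma\rho)$.

### 4.2. Lower bounds

**Theorem 4.2.** Let $n=A=2$, let $\mu$ be uniform, and let $\gamma\le10^{-4}$. There is $c=c(\gamma)\in(0,1)$ such that the following worst-case bounds hold for algorithms that succeed with probability at least $2/3$, even on games with $\log|S|=O(H)$.

(i) Let $k\ge1$ be an integer, $\varepsilon\le c^k$ and $H\ge400k$. Producing the first mixed action of an $\varepsilon$-Nash equilibrium requires at least $\frac13\big(\frac H{400k}\big)^{k/4}$ calls.

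(ii) Let $H\ge6400$. Producing the first mixed action of a $c$-subgame perfect equilibrium requires at least $\frac132^{\lfloor H/6400\rfloor}$ calls. So does approximating the first mixed action of the logit equilibrium within total variation distance $1/3$.

Taking $k=\lfloor\log\varepsilon/\log c\rfloor$ in (i) matches Theorem 4.1.

**Corollary 4.3.** In the setting of Theorem 4.2, let $\varepsilon$ be small enough and $H\ge1/\varepsilon$. Computing an $\varepsilon$-Nash equilibrium in games with $\log|S|\le H^2$ takes $H^{\Theta(\log(1/\varepsilon))}$ calls per move in the worst case.

Part (ii) explains why the game has to be segmented. No efficient method can approximate the solution of (2.2) itself. The planner finds a profile that is almost an equilibrium, but it may be far from the exact one. This is an instance of the distinction between weak and strong approximation in [6].

### 4.3. Proofs

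*Proof of Theorem 4.1.* We first prove the equilibrium property under Assumption 3.1, and then treat sampling and cost.

*Step 1: change of measure.* Let $e:=\delta2^{KM-k_*}$. Put $d:=\operatorname{osc}(\hat Q^{k_*}-Q)$ at nodes of positive rank, and $d:=0$ elsewhere. Let $f:=d(q+d)$ and $F:=\sum_tf(x_t)$.

Theorem 3.2, (3.8) and the choice of $\zeta$ give $[d^2]_\mu\le Ce^2$. Lemma 3.6 and $q\le1$ give $[q^2]_\mu\le M$. Hence $[f]_\mu\le C\sqrt M\,e$. By Lemma 3.4 and (3.3),

$$[f]_\sigma\le b:=C\sqrt M\,e.$$

We will choose $k_*$ so that $b\le\gamma^2/2$. Let $\nu$ be any policy that uses either $\sigma$ or $\hat\sigma$ at each node. Lemma 3.3(ii) gives $\mathrm{KL}(\mathbb P^x_\nu\|\mathbb P^x_\sigma)\le[f]_\nu/(8\gamma^2)$. Lemma 3.4 then gives $[f]_\nu\le2b+[f]_\nu/8$. Together with Pinsker's inequality, this yields

$$[f]_\nu\le4b,\qquad\mathbb E_\nu e^{F/(4\gamma^2)}\le1+\frac{2b}{\gamma^2},\qquad\mathbb P_\nu(\mathrm{Ex})\le\mathbb P_\sigma(\mathrm{Ex})+\frac{\sqrt b}{2\gamma}.\tag{4.1}$$

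*Step 2: deviations.* Let $W_i(x)\in[0,1]$ be the best-response value of player $i$ against $\hat\sigma$. The node is a function of the history and forms a controlled Markov chain. So dynamic programming on nodes computes $W_i$, over all history-dependent deviations.

Let $u:=W_i-V_i$ and $\bar u(x,a):=\mathbb E[u(x')|x,a]$. Then $u=0$ at terminal nodes, and $u\le1$ at level $0$. At a node of positive rank, Lemma 3.3 gives

$$e^{u/\gamma}=\sigma\cdot e^{\bar u/\gamma}\quad\text{if $i$ moves},\qquad u\le\hat\sigma\cdot\bar u+\frac f{4\gamma}\quad\text{if not}.$$

Let $\nu$ use $\sigma$ for player $i$ and $\hat\sigma$ for the others. By Jensen's inequality and (4.1),

$$e^{u(x_0)/\gamma}\le\mathbb E_\nu\exp\Big(\frac F{4\gamma^2}+\frac{1_{\rm Ex}}\gamma\Big)\le1+e^{1/\gamma}\Big(\frac{2b}{\gamma^2}+\mathbb P_\nu(\mathrm{Ex})\Big).$$

In the other direction, Lemma 3.3(i)–(ii) show that using $\hat\sigma$ for one step, with continuation value $V$, costs player $i$ at most $f/(4\gamma)$. Summing along the play gives $J_i(\hat\sigma)\ge V_i(x_0)-b/\gamma$. Therefore

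$$W_i(x_0)-J_i(\hat\sigma)\le C\big(2^{-\lfloor L/\ell_0\rfloor}+\sqrt b\big).$$

This is at most $\varepsilon$ for suitable $L=O(\log(1/\varepsilon))$ and $k_*=KM+O(\log(1/\varepsilon))=O(\log(1/\varepsilon))$.

*Step 3: sampling.* Let $\Lambda:=H\log|S|/\varepsilon$. Imagine computing every estimate, in the order of the construction, as an average over $N_0$ fresh rollouts. Because of clipping, $|g^k|\le3$, so each sample is bounded by $1+3H$. The logarithm of the number of estimates is $O(H\log|S|+\log(1/\varepsilon))$, and $1/\zeta=\Lambda^{O(1)}$.

Apply Hoeffding's inequality to each estimate, conditionally on the earlier ones, and take a union bound. With $N_0=\Lambda^{O(1)}$, Assumption 3.1 holds with probability at least $1-\varepsilon$. The planner computes an estimate only when it is needed, and stores it. This does not change the joint law, so its answers come from a single profile.

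*Step 4: cost.* Let $T_k\ge1$ bound the cost of each of two operations: evaluating $g^{k'}$ at a node for $k'\le k$, and advancing a node by one step at level $0$ or at a level with $k_\ell<k$.

At a level with $k_\ell=k$, applying the stopping rule requires $y$ and at most $HA^D$ values of $\hat\psi_w$. This takes $\Lambda^{O(1)}$ values of $\hat Y$. Each of them uses $N_0$ rollouts through lower levels, along which $g^k$ is evaluated. So the rule costs at most $\Lambda^{O(1)}T_k$.

The function $g^{k+1}$ vanishes at levels with $k_\ell>k$. At the other levels, it requires the rank of the node and $AN_0$ rollouts. Hence $T_{k+1}\le\Lambda^{O(1)}T_k$. One answer therefore costs $\Lambda^{O(k_*)}$ calls. ∎

We turn to Theorem 4.2. Let $H\ge400k$ and $N:=\lfloor\sqrt{H/k-1}\rfloor$, so that $N\ge\frac12\sqrt{H/k}\ge10$. We construct a random game whose states are full histories.

The game has stages $k,k-1,\dots,0$, and the two players own the stages alternately. Each state $x$ at which a stage begins has a hidden *type* $\vartheta(x)\in\{0,1\}$. The type of the root is uniform. At stage $0$ the game ends, paying $0$ to the owner and $\vartheta(x)$ to the other player. At a stage $j\ge1$, the owner has two choices.

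- *Exit.* The game ends, paying $0.014$ to the owner and $0$ to the other player.
- *Enter.* With probability $0.98$ the game ends, paying $0$ to the owner and $1$ to the other player. With probability $0.02$, a *walk* begins.

A walk has $N^2$ steps. At each step, the owner chooses $a\in\{\pm1\}$, and then nature draws a fair sign $z$. Each vertex $v$ of the walk carries a hidden fair sign $\chi(v)$. The *score* of the step is $\chi(v)a$ if $\vartheta(x)=1$, and $\chi(v)z$ if $\vartheta(x)=0$. So the owner can influence the scores only in type $1$.

Each final vertex $v$ carries a hidden uniform permutation $\omega_v$ of $\{1,\dots,N\}$. As part of the last transition, nature draws $u$ uniformly from this set. The resulting *child* $x'$ begins stage $j-1$, and its type is

$$\vartheta(x'):=1\big\{X+\omega_v(u)>(N^2+N+1)/2\big\},$$

where $X$ is the number of positive scores. All hidden signs and permutations are independent, and they are fixed as part of the game. Finished plays are padded with moves that have no effect. The construction fits in the horizon, since $k(N^2+1)\le H$, and $\log|S|=O(H)$. The only simulator answers that depend on hidden variables are the rewards at stage $0$.

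Given a profile $\hat\sigma$, let $W_i$ be the best-response values, and let $\sigma^*$ be the corresponding Gibbs policy of each mover. Let $\mathrm{Reg}(x)$ be the average of the two players' best-response gains from $x$. Summing the identity in Lemma 3.3(i) along the play gives

$$\mathrm{Reg}(x)=\frac\gamma2\,\mathrm{KL}(\mathbb P^x_{\hat\sigma}\|\mathbb P^x_{\sigma^*}).\tag{4.2}$$

In particular, $\mathrm{Reg}$ is a nonnegative supermartingale under $\hat\sigma$.

**Lemma 4.4.** There is $c=c(\gamma)\in(0,1)$ with the following property. Let $x$ begin stage $j$, and suppose either that $\mathrm{Reg}(x)\le c^j$, or that $\mathrm{Reg}\le c$ everywhere. Then the best-response value of the non-owner at $x$ is within $0.05$ of $\vartheta(x)$. If $j\ge1$, then also $|\hat\sigma(\text{enter}|x)-\vartheta(x)|\le0.03$.

*Proof.* We argue by induction on $j$, the case $j=0$ being trivial. Here $o(1)$ denotes a quantity that tends to $0$ with $c$, uniformly in $j$, $N$, the game and the profile. Let $W$ be the owner's best-response value, and let $v_0$ be the start of the walk. The owner of stage $j$ is the non-owner of stage $j-1$. Let $E$ be the set of children $x'$ with $|W(x')-\vartheta(x')|>0.05$.

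By (4.2) and Pinsker's inequality, $\hat\sigma(\cdot|x)$ is within $o(1)$ of $\sigma^*(\cdot|x)$. We claim that

$$\mathbb P^{v_0}_{\sigma^*}(E)=o(1)\qquad\text{and}\qquad\mathbb P_\mu^{v_0}(E)=o(1).\tag{4.3}$$

Under the second hypothesis, $E$ is empty by induction. Under the first, note that $\sigma^*(\text{enter}|x)\ge e^{-1/\gamma}/2$. For small $c$, the profile $\hat\sigma$ therefore reaches $v_0$ from $x$ with probability bounded below, and so $\mathrm{Reg}(v_0)\le Cc^j$. By induction, $\mathrm{Reg}>c^{j-1}$ on $E$. Hence $\mathbb P_{\hat\sigma}^{v_0}(E)\le Cc$.

Now (4.2) at $v_0$ and Pinsker's inequality give the first part of (4.3). For the laws of the walk, Lemma 3.3(i) gives

$$\gamma\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\sigma^*})=W(v_0)-\mathbb E_\mu W(x')\le1.$$

So the second part follows from (2.1).

If $\vartheta(x)=0$, the child's type is a fair bit under every policy. Thus $W(v_0)\le\mathbb E_{\sigma^*}W(x')\le0.55+o(1)\le0.6$.

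If $\vartheta(x)=1$, the owner can make each score positive with probability $1/2+5/N$, independently. By Chebyshev's inequality, the child then has type $1$ with probability at least $80/81$. The density of this policy with respect to $\mu$ has second moment at most $e^{100}$. So its KL divergence is at most $100$, and it reaches $E$ with probability $o(1)$, by (4.3) and the Cauchy–Schwarz inequality. Thus

$$W(v_0)\ge0.95\,(80/81-o(1))-100\gamma\ge0.8.$$

Entering is worth $0.02\,W(v_0)$ to the owner, and exiting is worth $0.014$. The gap is at least $0.002\ge20\gamma$, in favor of entering exactly when $\vartheta(x)=1$. Hence $|\hat\sigma(\text{enter}|x)-\vartheta(x)|\le e^{-20}+o(1)\le0.03$. Finally, the non-owner's best-response value at $x$ is within $0.02$ of $\hat\sigma(\text{enter}|x)$. ∎

**Lemma 4.5.** An algorithm that makes at most $m$ simulator calls guesses the type of the root with probability at most $\frac12+\frac m2(3/\sqrt N)^k$.

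*Proof.* We sample the game lazily. A call for a reward at stage $0$ *requests* the type of the state beginning that stage. A request for the type of a new child of $x$ is answered by the following procedure, which may in turn request $\vartheta(x)$. Answers are stored, so each type is requested at most once.

Trace the path of the child through the walk. When a vertex $v$ is left for the first time, call the edge $(a,z)$ that is used its *first edge*, and draw the score of this edge as a fair sign. This is the correct law for both types. Together with $\vartheta(x)$, this score determines $\chi(v)$. At the end of the path, draw $\omega_v(u)$ uniformly from the unused values.

Consider the $i$-th requested child of $x$. Each request after the first adds at most one edge that is not a first edge. So the first edges determine $X$ up to an additive term in $\{0,\dots,i-1\}$. They therefore determine the child's type, unless $\omega_v(u)$ falls in a set of at most $i-1$ values. In that event, we request $\vartheta(x)$. For $i\le\sqrt N$, its conditional probability is at most

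$$\frac{i-1}{N-i+1}\le\frac2{\sqrt N}.$$

As soon as $i>\sqrt N$, we request $\vartheta(x)$ in any case.

Let $m_j$ be the number of requested types at stage $j$. At most $m_{j-1}/\sqrt N$ states of stage $j$ have more than $\sqrt N$ requested children. Hence $\mathbb Em_j\le(3/\sqrt N)\,\mathbb Em_{j-1}$, and the type of the root is requested with probability at most $m(3/\sqrt N)^k$. The event that it is not requested, and the output on that event, are independent of this type. The bound follows. ∎

*Proof of Theorem 4.2.* In (i), an $\varepsilon$-Nash profile has $\mathrm{Reg}\le c^k$ at the root. By Lemma 4.4, rounding its probability of entering gives the type of the root. By Lemma 4.5, success with probability $2/3$ requires

$$m\ge\frac13\Big(\frac{N^2}{81}\Big)^{k/4}\ge\frac13\Big(\frac H{400k}\Big)^{k/4}.$$

In (ii), take $k=\lfloor H/6400\rfloor$. A $c$-subgame perfect profile has $\mathrm{Reg}\le c$ everywhere, and the logit equilibrium has $\mathrm{Reg}=0$ everywhere. In both cases, rounding the output again gives the type of the root, and the same bound is at least $2^k/3$. ∎

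## 5. Conclusion

At fixed temperature and accuracy, Nash equilibria of regularized turn-based general-sum games can be computed from a simulator at a cost polynomial in the horizon. At low temperature, the degree of the polynomial is of order $\log(1/\varepsilon)$, and subgame perfection is exponentially more expensive. The upper bound combines the weighted contraction of [20] with a clock built from the game's own values.

Three questions remain. First, we treat only turn-based games. With simultaneous moves, the stage equilibrium need not depend continuously on $Q$, and our proof uses this continuity at closing nodes. Second, our exponent grows quickly with $n$, $1/\gamma$ and $1/\rho$, and we do not know its true dependence on them. Third, the lower bounds require a low temperature, and the optimal exponent at high temperature may be smaller.
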